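# Powerful Coalitions in Presidential Elections: Hardness and Tight Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Plurality elections in which every party nominates one candidate. A coalition of parties is *powerful* if it can choose its nominees so that one of them wins, whatever the other parties do. Faliszewski et al. (2025) gave polynomial-time algorithms for nomination problems of individual parties under party-aligned single-peaked preferences, and asked when powerful coalitions can be recognised. We show that this problem is NP-complete in their domain, even for 1-D Euclidean elections whose parties occupy disjoint intervals. The same holds for deciding whether a game between two alliances has a pure Nash equilibrium.

Let $N$ be the number of candidates plus voters, and let $a$ be the largest number of coalition parties in a stretch of the axis where coalition and opposition alternate. We recognise powerful coalitions in party-aligned single-peaked elections in $N^{2a+O(1)}$ time, and in $N^{a+O(1)}$ time if all voters perceive the same axis. Under the Strong Exponential Time Hypothesis, both exponents are optimal up to an additive constant. For 1-D Euclidean elections without party alignment, the problem is $\Sigma_2^p$-complete.

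## 1 Introduction

Suppose that a town is about to elect its mayor, and that each party on the council will put forward one of its members. Several of the parties have agreed on a common programme. They do not mind which of their nominees takes office, as long as one of them does. They must announce their nominees first, and they expect the remaining parties to respond jointly. Can they make sure that the programme is carried out?

For a single party, this is the question of finding a *necessary president*. Under Plurality, it can be answered in polynomial time for single-peaked preferences [10]. Faliszewski, Kaźmierowski, Lisowski, Schlotter and Turrini [11] introduced *party-aligned single-peaked* preferences, where voters agree on the order of the parties but not necessarily on the order of the candidates within a party. In this domain they gave polynomial-time algorithms for possible presidents, necessary presidents and Nash equilibria. They then proposed the generalisation in our story, called a coalition with such a guarantee *powerful*, and asked under what conditions this property can be determined.

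**Our Contribution.** We find that the tractability results of [11] do not extend to coalitions, and we measure how much is lost.

A coalition can be powerful although none of its members is. Place one-candidate parties $A$ and $B$ at the points $0$ and $100$, and give party $Z$ candidates at $10$ and $90$. Let the voters sit at $0,0,40,60,100,100$. Party $Z$ can take a vote from $A$ or from $B$, and so it can defeat either of them. It cannot defeat both, so $\{A,B\}$ is powerful.

Opposition parties that stand between two coalition parties, as $Z$ does, turn out to be the source of hardness. We call the largest number of coalition parties in an alternating stretch of the axis the *alternation* $a$. We write $\sigma$ for the size of the largest opposition party and $N$ for the number of candidates plus voters. A party-aligned single-peaked election is *contiguous* if all voters perceive the same axis. Our results are as follows.

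1. Recognising a powerful coalition is NP-complete for party-aligned single-peaked elections, even for contiguous 1-D Euclidean ones. So is deciding whether two alliances have a pure Nash equilibrium. For general 1-D Euclidean elections, recognition is $\Sigma_2^p$-complete.

2. For party-aligned single-peaked elections, recognition takes $N^{2a+O(1)}$ time, and for contiguous ones $N^{a+O(1)}$ time. Under the Strong Exponential Time Hypothesis (SETH), the exponents cannot be lowered to $2a-\varepsilon$ and $a-3-\varepsilon$, respectively, for any $a\geq 6$ and $\varepsilon>0$. Thus, under SETH, letting voters disagree about the order within parties doubles the exponent, up to an additive constant.

3. For party-aligned single-peaked elections, the same algorithm runs in $N^{2\min(a,\sigma)+O(1)}$ time. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor.

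4. Every party-aligned single-peaked election has a powerful coalition of at most three parties, where a tie for first place counts as a win. Two parties do not always suffice. In 1-D Euclidean elections without alignment, half of the parties may be needed.

Results marked with $\star$ are proved in the appendix.

**Related Literature.** The nomination model is due to Faliszewski, Gourvès, Lang, Lesca and Monnot [10]. Misra [17] studied its parameterised complexity, and Cechlárová and Schlotter [5] studied necessary presidents under other voting rules. Cechlárová, Rothe, Schierreich, Schlotter and Woitaschik [4] recently proved that equilibrium existence is NP-complete for many rules under unrestricted preferences. These works ask about the success of individual parties.

Pierczyński and Szufa [18] design voting rules for allied candidates, and Barr et al. [2] study bribery and control on behalf of a parliamentary coalition. Neither concerns the choice of nominees against an adversary. We are not aware of earlier results on powerful coalitions of more than one party.

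Our algorithm starts from the observation of [11] that only neighbouring parties compete for a voter. Lemma 3 is in the spirit of McGarvey's theorem [16]. The ETH bound follows Marx's method [15] of routing a sparse instance through a small network; see also Curticapean et al. [8]. The two-phase routing that we use goes back to Clos [6] and Valiant [20], and the network is of the type known as a dragonfly [14].

## 2 Preliminaries

### 2.1 Nominations and Coalitions

We write $[k]=\{1,\dots,k\}$. An election has a set $C$ of candidates, partitioned into parties $P_1,\dots,P_k$, and a set $V$ of voters. Each voter $v$ has a strict order $\succ_v$ over $C$. Voters are listed one by one, and $N=|C|+|V|$.

A *nomination scheme* is a tuple $(c_1,\dots,c_k)$ with $c_i\in P_i$. Each voter votes for her favourite nominee. The number of votes for $c_i$ is the *score* $\mathrm{sc}_i$ of $P_i$, and all parties with the highest score are *winners*.

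We identify a *coalition* with a nonempty set $K\subseteq[k]$, and call $O=[k]\setminus K$ the *opposition*. A *slate* is a choice of nominees for the parties in $K$. It is *winning* if every scheme extending it has a winner in $K$. It is *strictly winning* if every such scheme has all its winners in $K$. A coalition is *powerful* if it has a winning slate.

### 2.2 Structured Preferences

A vote is *single-peaked* with respect to an order $\triangleleft$ of $C$ if, whenever $b\triangleleft c\triangleleft d$, it does not rank $c$ below both $b$ and $d$. An election is single-peaked if one order works for all votes. It is *1-D Euclidean* if candidates and voters are points on the line and voters rank candidates by distance, without ties.

An election is *party-aligned single-peaked* (PASP) with party axis $P_1,\dots,P_k$ if each vote is single-peaked with respect to some order that lists $P_1$ first, then $P_2$, and so on. This order may depend on the voter. If one such order works for all voters, the election is *contiguous*. A *contiguous Euclidean* election is a 1-D Euclidean election whose parties lie in disjoint intervals.

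We assume that the party axis is given; one can be computed in polynomial time [11, Theorem 1]. A *chain* is a set $\{i,i+2,\dots,i+2(\ell-1)\}\subseteq K$ such that the $\ell-1$ indices between its members belong to $O$. The *alternation* $a$ is the largest size of a chain. For example, a coalition of consecutive parties, called *connected* by Axelrod [1], has $a=1$. We let $\sigma=\max_{i\in O}|P_i|$.

### 2.3 Complexity Assumptions

We use the following consequences of SETH and ETH [3, 12, 13].

- Under SETH, there is no $\varepsilon>0$ for which satisfiability of CNF formulas with $\nu$ variables and $m$ clauses can be decided in $2^{(1-\varepsilon)\nu}\,\mathrm{poly}(\nu+m)$ time.
- Under ETH, there is $\delta>0$ such that 3-colourability of $\nu$-vertex graphs of maximum degree four cannot be decided in $2^{\delta\nu}\,\mathrm{poly}(\nu)$ time [9].

## 3 Scores in Party-Aligned Elections

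For $i\in[k-1]$ and $(c,c')\in P_i\times P_{i+1}$, let $F_i(c,c')$ be the number of voters who prefer $c$ to $c'$. Put $F_0=0$ and $F_k=|V|$. Our first lemma restates the locality observed in [11] in terms of these tables.

**Lemma 1.** *In a PASP election,*
$$\mathrm{sc}_i=F_i(c_i,c_{i+1})-F_{i-1}(c_{i-1},c_i).$$
*If the election is contiguous, then $F_i$ does not decrease when either argument moves to the right along the common axis.*

*Proof.* Restricted to the nominees, every vote is single-peaked with respect to $c_1,\dots,c_k$. Hence a voter prefers $c_i$ to $c_{i+1}$ exactly if she votes for one of $c_1,\dots,c_i$. This gives the formula.

For the second claim, let $c\triangleleft c'$ and $c\succ_v c'$. If $c\triangleleft d\triangleleft c'$, then single-peakedness gives $d\succ_v c'$. If $c'\triangleleft d$, it gives $c\succ_v c'\succ_v d$. ∎

We write $\mathrm{sc}_i(c_{i-1},c_i,c_{i+1})$ when we need the arguments. The next two lemmas build elections from tables. In both, the preference lists can be written down in $N^2\log^{O(1)}N$ time.

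**Lemma 2.** *Number the candidates of each party $0,1,2,\dots$, and consider tables $F_i\colon P_i\times P_{i+1}\to\{0,\dots,n\}$ for $i\in[k-1]$. List the entries of $F_1$, then those of $F_2$, and so on. Within each table, use the lexicographic order whose first key is the candidate of the even-indexed party. If this list is nondecreasing, then some contiguous Euclidean election with $n$ voters has these tables.*

*Proof.* Let $s$ be the largest party size. Place candidate $c\in P_i$ at $is^2+c$ if $i$ is odd, and at $is^2+sc$ if $i$ is even. The parties then lie in disjoint intervals.

Consider a pair in $P_i\times P_{i+1}$, with $z$ from the even-indexed party and $x$ from the other. Its midpoint is $((2i+1)s^2+sz+x)/2$. Thus the midpoints increase along the list in steps of at least $1/2$.

At distance $1/4$ to the left of each midpoint, place as many voters as the corresponding entry exceeds the previous one, taking $0$ before the first entry. Place the remaining voters at distance $1/4$ to the right of the last midpoint. The number of voters to the left of each midpoint now equals its entry. Candidates are at integers and voters at odd multiples of $1/4$, so there are no ties. ∎

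When voters may perceive different axes, no monotonicity is needed.

**Lemma 3.** *Let $G_i\colon P_i\times P_{i+1}\to\{-U,\dots,U\}$ for $i\in[k-1]$, where $U\geq1$. Put $G_0=G_k=0$ and $w=\max_i|P_i||P_{i+1}|$. There is a PASP election with $O(kUw)$ voters in which*
$$\mathrm{sc}_i=2Uw+G_i(c_i,c_{i+1})-G_{i-1}(c_{i-1},c_i).$$

*Proof.* For each $i\in[k-1]$ and $(c,c')\in P_i\times P_{i+1}$, create $U+G_i(c,c')$ voters with the vote
$$P_{i+1}\setminus\{c'\}\succ c\succ c'\succ P_i\setminus\{c\}\succ P_{i-1}\succ\dots\succ P_1\succ P_{i+2}\succ\dots\succ P_k .$$
With suitable orders inside the sets, this vote is single-peaked along
$$P_1,\ \dots,\ P_i\setminus\{c\},\ c,\ P_{i+1}\setminus\{c'\},\ c',\ \dots,\ P_k.$$
Such a voter votes for $P_i$ if both $c$ and $c'$ are nominated, and for $P_{i+1}$ otherwise.

The score of each party $P_i$ is now $G_i-G_{i-1}$ plus a constant between $-U$ and $2Uw$. We raise this constant to $2Uw$ by adding PASP voters who rank all of $P_i$ first. ∎

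## 4 Existence of Powerful Coalitions

The coalition of all parties is always powerful. Under party alignment, a much smaller one exists.

**Theorem 1.** *Every PASP election has a powerful coalition of at most three consecutive parties.*

*Proof.* Choose a party $P_i$ and a scheme so that $\mathrm{sc}_i$ is as large as possible. Let $P_i$ and its neighbours keep their nominees from this scheme. By Lemma 1, the other parties cannot change $\mathrm{sc}_i$. By our choice, no party can exceed it. ∎

Neither the number three nor the alignment can be relaxed.

**Theorem 2.** *(a) There is a contiguous Euclidean election with no powerful coalition of at most two parties. (b) For every $t\geq1$, there is a 1-D Euclidean election with $2t$ parties and no powerful coalition of fewer than $t$ parties.*

*Proof.* In both constructions, a small shift of the voters makes preferences strict without changing anyone's favourite nominee.

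(a) Take three copies of the following group, far apart. A *centre* party has one candidate, at $0$. Two *flank* parties have candidates at $\{-30,-15\}$ and $\{15,30\}$. The voters are at $-10,0,0,10$. A flank scores at most one. The centre scores two, plus one for each flank that nominates its distant candidate.

A coalition of at most two parties misses some group, and the opposition can give that group's centre four votes. Every centre in the coalition has a flank in the opposition, which can hold it to three votes.

(b) For $i\in[t]$, place a one-candidate *guard* party and two voters at $100i$, and one voter at $100i+10$. For $j\in[t]$, a *spoiler* party has candidates at $100i+10+j/t$ for all $i\in[t]$. A spoiler scores at most one. A guard scores two if a spoiler's nominee stands next to it, and three otherwise.

Consider a coalition of $g$ guards and $s$ spoilers with $g+s<t$. If $g=0$, it never wins. Otherwise, fix a slate and send all $t-s>g$ opposition spoilers to the coalition's guards, covering each of them. One of the $t-g>s$ opposition guards keeps three votes, so the coalition loses. ∎

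## 5 Recognising a Powerful Coalition

We now turn to the computational question.

> **Powerful Coalition**
>
> **Input:** An election with parties $P_1,\dots,P_k$ and a coalition $K\subseteq[k]$.
>
> **Question:** Does $K$ have a winning slate?

Without party alignment, single-peakedness does not help.

**Theorem 3 ($\star$).** *Powerful Coalition is $\Sigma_2^p$-complete, even for 1-D Euclidean elections in which every party has at most two candidates.*

Party alignment removes one quantifier, but the problem stays hard.

**Theorem 4.** *Powerful Coalition is NP-complete for PASP elections. It is NP-hard even for contiguous Euclidean elections in which every coalition party has at most two candidates.*

The next three theorems form our main result.

**Theorem 5.** *Powerful Coalition can be solved in $N^{2\min(a,\sigma)+O(1)}$ time for PASP elections, and in $N^{a+O(1)}$ time for contiguous elections. The hidden constants are absolute.*

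**Theorem 6.** *Assume SETH and let $\varepsilon>0$.*

*(a) Fix any $k$ and any $K\subseteq[k]$ with alternation $a\geq6$. Powerful Coalition cannot be solved in $O(N^{a-3-\varepsilon})$ time for contiguous Euclidean elections with these $k$ and $K$.*

*(b) Fix any $a\geq2$. Powerful Coalition cannot be solved in $O(N^{2a-\varepsilon})$ time for PASP elections with $4a$ parties and alternation $a$.*

**Theorem 7 ($\star$).** *Assume ETH. There is $\rho>0$ such that, for every sufficiently large integer $\tau$, Powerful Coalition cannot be solved in $O(N^{\rho\tau})$ time for contiguous Euclidean elections with $k\leq\tau$ and $\sigma\leq\tau$.*

Since $a\leq k$, Theorem 7 shows that the exponent must grow linearly with $\min(a,\sigma)$.

### 5.1 The Algorithm

This subsection proves Theorem 5. We may assume $O\neq\emptyset$. Let $P_0$ and $P_{k+1}$ be one-element placeholders that belong to neither side.

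**Verifying a Slate.** Given a slate, let $Q_i$ be the set of nominees still available to $P_i$. It contains only the chosen nominee if $i\in K$, and equals $P_i$ otherwise.

For $0\leq i\leq k$ and $(c,c')\in Q_i\times Q_{i+1}$, consider all extensions of the slate with $c_i=c$ and $c_{i+1}=c'$. Let $L_i(c,c')$ be the minimum, over these extensions, of the highest score of a coalition party among $P_1,\dots,P_i$. Define $R_i(c,c')$ in the same way for $P_{i+1},\dots,P_k$. The highest score in an empty set is $-1$, so $L_0=R_k=-1$.

Put $w_i=\mathrm{sc}_i$ for $i\in K$ and $w_i=-1$ for $i\in O$. By Lemma 1,
$$L_i(c,c')=\min_{b\in Q_{i-1}}\max\{L_{i-1}(b,c),\,w_i(b,c,c')\},\tag{1}$$
$$R_{i-1}(b,c)=\min_{c'\in Q_{i+1}}\max\{R_i(c,c'),\,w_i(b,c,c')\}.\tag{2}$$

**Lemma 4.** *A slate is winning if and only if, for all $i\in O$ and $(b,c,c')\in Q_{i-1}\times Q_i\times Q_{i+1}$,*
$$\mathrm{sc}_i(b,c,c')\leq\max\{L_{i-1}(b,c),\,R_i(c,c')\}.\tag{3}$$
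*It is strictly winning if and only if all these inequalities hold strictly.*

*Proof.* The slate fails to be winning exactly if, in some extension, an opposition party $P_i$ scores more than every coalition party. Fix the nominees $b,c,c'$ of $P_{i-1},P_i,P_{i+1}$. This fixes $\mathrm{sc}_i$.

The scores to the left of $P_i$ now depend only on $c_1,\dots,c_{i-2}$, and those to the right only on $c_{i+2},\dots,c_k$. The two sides can be minimised independently. Hence the right-hand side of (3) is the lowest value to which the opposition can hold the coalition's best score. This proves the first claim, and the second follows in the same way. ∎

In particular, Powerful Coalition is in NP for PASP elections.

**Searching Over Tables.** Let $\mathcal L_i$ be the set of triples $(Q_i,Q_{i+1},L_i)$ that arise from some slate. We compute $\mathcal L_i$ from $\mathcal L_{i-1}$ by trying every choice of $Q_{i+1}$ and applying (1). The sets $\mathcal R_i$ of triples $(Q_i,Q_{i+1},R_i)$ are computed symmetrically.

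We build a graph with layers $0,\dots,k$, whose nodes in layer $i$ have the form $(Q_i,Q_{i+1},L_i,R_i)$. For each $i\in[k]$, take every pair in $\mathcal L_{i-1}\times\mathcal R_i$ whose members agree on $Q_i$. Equations (1) and (2) give tables $L_i$ and $R_{i-1}$, and hence one node in layer $i-1$ and one in layer $i$. Join these nodes by an arc if $i\in K$, or if $i\in O$ and (3) holds for all $b,c,c'$.

Every winning slate yields a path through all layers. Conversely, the sets $Q_i$ along such a path define a slate. The tables on the path satisfy $L_0=R_k=-1$, (1) and (2), so they are the tables of that slate. By Lemma 4, the slate is winning.

**Running Time.** The algorithm takes $N^{O(1)}\max_i|\mathcal L_{i-1}||\mathcal R_i|$ time. The next lemma therefore gives the first bound of Theorem 5.

**Lemma 5.** *Each set $\mathcal L_i$ and $\mathcal R_i$ has at most $N^{\min(a,\sigma)+3}$ elements.*

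*Proof.* By symmetry, we consider only $\mathcal L_i$. Each table entry has at most $|V|+2\leq N$ possible values. Equation (1) shows that
$$\text{if } i\notin K,\text{ then } L_i(c,c') \text{ does not depend on } c'.\tag{4}$$
If $i\in K$, then $L_i$ has only $|Q_{i+1}|\leq\sigma$ entries. In both cases at most $\sigma$ numbers describe $L_i$, so $|\mathcal L_i|\leq N^{\sigma+2}$.

Call $j$ a *reset* if $j=0$, or $j,j+1\in K$, or $j-1,j\notin K$. At a reset, $L_j$ is constant. In the second case it has a single entry, and in the third this follows from (1) and (4).

Let $j\leq i$ be the last reset. Suppose that $u<u'$ are successive members of $K$ within $\{j+1,\dots,i\}$. If $u'=u+1$, then $u$ is a reset. If $u'\geq u+3$, then $u+2$ is a reset. Both contradict the choice of $j$, so the members of $K$ in this range form a chain. The table $L_i$ is determined by the value of $L_j$ and by $Q_j,\dots,Q_{i+1}$, which gives $|\mathcal L_i|\leq N^{a+3}$. ∎

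**Contiguous Elections.** Here we modify the tables. Whenever $i,i+1\in O$, we replace $L_i$ and $R_i$ by the constant tables equal to their minima. We show that this is harmless for $L_i$; the argument for $R_i$ is symmetric.

The table $L_i$ is used in two places. First, it is used to compute $L_{i+1}$. By (1) and (4), that table equals $\min L_i$ with or without the replacement.

Second, it is used in condition (3) for $P_{i+1}$. Among $P_1,\dots,P_{i-1}$, the nominee $b$ of $P_i$ affects only the score of $P_{i-1}$. By Lemma 1, the leftmost $b\in P_i$ minimises this score, and hence minimises $L_i$. The same $b$ maximises $\mathrm{sc}_{i+1}$. So, with or without the replacement, it suffices to check (3) for this $b$, and there the two versions agree.

After the modification, $L_j$ and $R_j$ are constant whenever $P_j$ and $P_{j+1}$ are on the same side. Fix $i$, and let $\{u,\dots,v\}\subseteq[k]$ be the maximal interval containing $i$ in which the two sides alternate. It has at most $a$ members of $K$, and $L_{u-1}$ and $R_v$ are constant.

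A member of $\mathcal L_{i-1}$ is thus determined by one number and $Q_{u-1},\dots,Q_i$. A member of $\mathcal R_i$ is determined by one number and $Q_i,\dots,Q_{v+1}$. Hence $|\mathcal L_{i-1}||\mathcal R_i|\leq N^{a+5}$, which completes the proof of Theorem 5.

### 5.2 The Lower Bounds

Each score depends on only three nominees, but the winner is found by comparing scores across the whole axis. We use this comparison to let the opposition select one of many tests. Its parties gain nothing by selecting different tests, because a disagreement gives some coalition party a high score.

**Tests.** Consider variables $x_1,\dots,x_r$, where $x_p$ ranges over $D_p=\{0,\dots,|D_p|-1\}$. Put $D_0=D_{r+1}=\{0\}$. A *test* consists of nondecreasing integer functions $f_p,g_p$ on $D_p$ for $p\in[r]$, and integers $\alpha_1,\dots,\alpha_r,\beta_0,\dots,\beta_r$. Put $\alpha_0=f_0=g_0=f_{r+1}=0$. For $0\leq p\leq r$, the *offers* and *demands* of the test are
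$$o_p=\alpha_p+g_p(x_p)-f_p(x_p),\qquad d_p=\beta_p+f_{p+1}(x_{p+1})-g_p(x_p).$$
An assignment $x$ *passes* the test if $d_p\leq\max\{o_0,\dots,o_p\}$ for every $p$.

Since $o_0=0$, we can *switch off* a demand by setting $\beta_p$ to minus twice the largest absolute function value.

**Lemma 6.** *Consider $m\geq1$ tests whose constants and function values have absolute value at most $U\geq1$. One can construct a contiguous Euclidean election with $O(r^3mU)$ voters and parties*
$$X_0,\ Z_0,\ X_1,\ Z_1,\ \dots,\ X_r,\ Z_r,\ X_{r+1},$$
*where $X_p$ is a copy of $D_p$ and $Z_p$ is a copy of $\{0,\dots,m\}$, such that the following hold for the coalition of all parties $X_p$.*

*(a) A coalition party never ties with an opposition party.*

*(b) A slate $x$ is winning if and only if it passes all tests.*

*(c) If each test is passed by some assignment, then the opposition is not powerful.*

*Proof.* Add a test numbered $0$ in which everything is zero; every assignment passes it. Superscripts indicate the test.

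Within a test, adding a constant to all functions from some point onwards in the sequence $f_1,g_1,\dots,f_r,g_r,f_{r+1}$ shifts exactly one offer or demand. We may therefore absorb all $\alpha_p$ and $\beta_p$ into the functions, allowing $f_{r+1}$ to be a nonzero constant. All function values then have absolute value at most $W=(2r+2)U$. All offers and demands have absolute value at most $2W$.

*Construction.* Let $k=2r+3$, $M=4W+1$, $B=kMm$ and $n=(k-1)(B+Mm)+W$. For $0\leq p\leq r$, define
$$G_{2p+1}(x,z)=(2p+1)(B+Mz)+g_p^{z}(x)\quad\text{on } X_p\times Z_p,$$
$$G_{2p+2}(z,x)=(2p+2)(B+Mz)+f_{p+1}^{z}(x)\quad\text{on } Z_p\times X_{p+1}.$$

Each table is nondecreasing in the lexicographic order with first key $z$, because the functions are nondecreasing and $M>2W$. The entries of $G_i$ lie between $iB-W$ and $i(B+Mm)+W\leq(i+1)B-W$. Thus the tables satisfy the condition of Lemma 2 with $n$ voters.

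The same is true of the tables $F_i=2G_i+\lceil i/2\rceil$ with $2n+r+2$ voters, and we take the election for these. Passing from $G$ to $F$ doubles all scores and adds one vote to each coalition party, which proves (a). From now on we compute with $G$ and count ties as wins for the coalition.

Let $x_p$ and $z_p$ be the nominees, and put $z_{-1}=z_0$. By Lemma 1, for $0\leq p\leq r$,
$$\mathrm{sc}(Z_p)=B+Mz_p+d_p^{z_p},\tag{5}$$
$$\mathrm{sc}(X_p)=B+Mz_p+2pM(z_p-z_{p-1})+g_p^{z_p}(x_p)-f_p^{z_{p-1}}(x_p).\tag{6}$$
The party $X_{r+1}$ scores at most $(k-1)Mm+2W<B-2W$, so it is behind every $Z_p$.

*Claim.* If $z_p=j$ and $x$ passes test $j$, then some coalition party scores at least as much as $Z_p$.

By (5), $\mathrm{sc}(Z_p)\leq B+Mj+2W$. We distinguish three cases.

- If $z_0=\dots=z_p=j$, then $\mathrm{sc}(X_q)=B+Mj+o_q^j$ for all $q\leq p$. The claim follows from the definition of passing.
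- If $\max\{z_0,\dots,z_p\}>j$, let $q\leq p$ attain the maximum. By (6), $\mathrm{sc}(X_q)\geq B+M(j+1)-2W>\mathrm{sc}(Z_p)$.
- Otherwise, some $q\in[p]$ has $z_{q-1}<z_q=j$. By (6), $\mathrm{sc}(X_q)\geq B+Mj+2M-2W>\mathrm{sc}(Z_p)$.

*Proof of (b).* If $x$ passes all tests, it is winning by the claim. Suppose that $x$ fails test $j\geq1$ at demand $p$. Let the opposition choose $z_0=\dots=z_p=j$ and $z_{p+1}=\dots=z_r=0$. For $q\leq p$, party $X_q$ scores $B+Mj+o_q^j<\mathrm{sc}(Z_p)$. For $p<q\leq r$, it scores at most $B+2W<B+M-2W\leq\mathrm{sc}(Z_p)$. Hence $x$ is not winning.

*Proof of (c).* Given the opposition's nominees, let $j=\max_p z_p$ and choose $x$ that passes test $j$. By (5) and $M>4W$, a best opposition party $Z_p$ has $z_p=j$. By the claim, the coalition wins. ∎

**Proof of Theorems 4 and 6(a).** Consider a CNF formula with $\nu$ variables and $m$ nonempty clauses. Split the variables evenly into $\ell$ groups. Let $D_p$ number the assignments of group $p$, so that $|D_p|\leq\Delta:=2^{\lceil\nu/\ell\rceil}$. Put $\mathrm{sat}_p(x,j)=1$ if assignment $x\in D_p$ satisfies clause $j$, and $\mathrm{sat}_p(x,j)=0$ otherwise.

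We use $r=\ell+1$ variables, the last of which has a single value. The test for clause $j$ has all $\alpha_p=0$ and
$$f_p(x)=x,\qquad g_p(x)=x+\mathrm{sat}_p(x,j)\qquad(p\in[\ell]).$$
These functions are nondecreasing. We put $f_r=g_r=0$ and $\beta_r=1$, and switch off all other demands. The offer of group $p$ is $\mathrm{sat}_p(x_p,j)$, the other offers are zero, and the last demand is $1$. So the test is passed exactly if clause $j$ is satisfied.

Lemma 6 gives an election with alternation $\ell+3$ and $N=O(\ell^3m\Delta)$ whose coalition is powerful if and only if the formula is satisfiable. Taking $\ell=\nu$ gives a polynomial reduction with $\Delta=2$. Together with Lemma 4, this proves Theorem 4.

For Theorem 6(a), take $\ell=a-3\geq3$. To obtain the prescribed $k$ and $K$, identify our coalition with a largest chain of $K$. Add the missing parties as single candidates at integer points far to the left and right, where they receive no votes.

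We may assume $\varepsilon\leq1/2$, so that $N^{\ell-\varepsilon}$ dominates the time needed to write down the election. An $O(N^{\ell-\varepsilon})$-time algorithm would then decide satisfiability in $2^{(1-\varepsilon/\ell)\nu}\,\mathrm{poly}(\nu+m)$ time, contradicting SETH. ∎

In a contiguous election, two neighbouring opposition parties separate the chains on their two sides. In a general PASP election they can tie these chains together, and this doubles the exponent.

**Proof of Theorem 6(b).** Split the variables of the formula evenly into $2a$ groups, and use the party axis
$$X_1,\ Z_1,\ \dots,\ X_a,\ Z_a,\ Z'_a,\ X'_a,\ \dots,\ Z'_1,\ X'_1 .$$
The coalition consists of all $X_p$ and $X'_p$, so its alternation is $a$. The candidates of each coalition party are the assignments of one group. Each opposition party is a copy of $[m]$.

By Lemma 3, we may start from equal scores and let neighbours transfer any number of votes that depends only on their two nominees. We use the following transfers.

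- $X_1$ takes $2z_1+\mathrm{sat}_1(x_1,z_1)$ votes from $Z_1$.
- For $p\geq2$, party $X_p$ takes $4z_p+\mathrm{sat}_p(x_p,z_p)$ votes from $Z_p$ and gives $2z_{p-1}$ votes to $Z_{p-1}$.
- The primed parties do the same among themselves.
- $Z_a$ takes $4z_a+2j+1$ votes from $Z'_a$, where $j=\min\{z_a,z'_a\}$.

Put $z_0=z_1$. Relative to the common starting score,
$$\mathrm{sc}(X_p)=4z_p-2z_{p-1}+\mathrm{sat}_p(x_p,z_p),\qquad \mathrm{sc}(Z_a)=2j+1-\mathrm{sat}_a(x_a,z_a),$$
and the score of $X'_p$ is analogous to that of $X_p$. Every other opposition party scores at most $0$, which is less than $\mathrm{sc}(X_1)$.

Suppose first that all opposition nominees equal $j$. If the slate satisfies clause $j$, then some coalition party scores $2j+1$ and is a winner. If it does not, all coalition parties score $2j$, and $Z_a$ beats them.

Suppose next that some opposition nominee differs from $j$, say on the unprimed side. If the largest nominee $z_p$ on that side exceeds $j$, then $\mathrm{sc}(X_p)\geq2z_p\geq2j+2$. Otherwise $z_a=j$, so some $p$ has $z_{p-1}<z_p=j$, and again $\mathrm{sc}(X_p)\geq2j+2$. The primed side is handled identically. In all these cases the coalition wins.

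Thus the winning slates are exactly the satisfying assignments. For fixed $a$, Lemma 3 gives $N=O(2^{\nu/(2a)}m^2)$. As before, an $O(N^{2a-\varepsilon})$-time algorithm would contradict SETH. ∎

**Remark 1.** Theorems 3–7 also hold if we ask for a strictly winning slate. The algorithm then uses the strict form of (3). In the proof of Theorem 6(b), duplicate every voter and add, for each coalition party, one voter who always votes for it. In the other reductions, the two sides never share first place.

## 6 Equilibria Between Two Alliances

In the game of [11], each party is a player. Suppose instead that the parties form two alliances, $K$ and $O$. Each alliance chooses the nominees of its parties. Its utility is $1$ if one of them is a winner, and $0$ otherwise.

**Theorem 8.** *For PASP elections, deciding whether the two-alliance game has a pure Nash equilibrium is NP-complete, and it is NP-hard even for contiguous Euclidean elections. It can be decided in $N^{2a+O(1)}$ time.*

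*Proof.* A scheme is an equilibrium exactly if both alliances have a winner, or one alliance uses a strictly winning slate. By Lemma 4, this can be checked in polynomial time.

For hardness, take the election from the proof of Theorem 4. By Lemma 6(a), an equilibrium exists exactly if one of the alliances is powerful. Each clause can be satisfied on its own, so $O$ is not powerful by Lemma 6(c). Hence an equilibrium exists if and only if the formula is satisfiable.

For the algorithm, note that $O$ has alternation at most $a+1$. Theorem 5 and Remark 1 therefore decide whether either alliance has a strictly winning slate. To find a scheme with winners on both sides, try every pair of such winners and every winning score. The remaining conditions each concern three consecutive nominees, so they can be checked by a left-to-right search over pairs $(c_i,c_{i+1})$. ∎

## 7 Discussion

| Domain | Necessary president | Powerful Coalition | Upper bound | Excluded under SETH |
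|---|---|---|---|---|
| Contiguous | P [10] | NP-c (Thm. 4) | $N^{a+O(1)}$ | $O(N^{a-3-\varepsilon})$, $a\geq6$ |
| PASP | P [11] | NP-c (Thm. 4) | $N^{2a+O(1)}$ | $O(N^{2a-\varepsilon})$, $a\geq2$ |
| Single-peaked | P [10] | $\Sigma_2^p$-c (Thm. 3) | – | – |

*Table 1: Overview of the complexity results. The last two columns are Theorems 5 and 6.*

Under party-aligned single-peakedness, powerful coalitions can be recognised in polynomial time if the alternation or the size of the opposition parties is bounded. This covers connected coalitions of any size. Without such a bound the problem is NP-complete, even for contiguous Euclidean elections.

We have determined the dependence of the exponent on $\sigma$ only up to a constant factor, and it would be interesting to find that factor. Games with more than two alliances are another natural direction. There, an alliance may be satisfied by a tie involving any one of its members, which links distant parts of the axis even without alternation.

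## A Missing Proofs from Section 5

### A.1 The Proof of Theorem 3

Membership in $\Sigma_2^p$ follows from the definition. For hardness, we are given a 3-CNF formula with *outer* and *inner* variables. It is $\Sigma_2^p$-hard to decide whether some assignment of the outer variables makes the formula unsatisfiable [19].

We first apply Tovey's copying technique [7]. Replace each occurrence of a variable by a new inner variable. Join the copies of each variable in a cycle of implications, and include the original variable in this cycle if it is outer. This preserves the answer. Each outer variable now occurs once with each sign. After changing signs where necessary, each inner variable occurs twice positively and once negatively.

**Construction.** We use segments of length $100$ that start at distinct multiples of $1000$, and give positions relative to the segment. A *guard* is a one-candidate coalition party with four voters at its position.

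- Each clause has a segment with a guard at $0$ and two further voters at $40$. Each literal occurrence in the clause has a candidate at its own point among $41,42,43$.
- Each inner variable has a segment with guards at $0$ and $100$, two further voters at $40$, and two at $60$. Its positive occurrences have candidates at $10$ and $90$, and its negative occurrence has a candidate at $50$.
- A last segment contains a one-candidate opposition party $Y$ and five voters at the same point.

Each occurrence of an inner variable has two candidates, and these form an opposition party. The two occurrences of an outer variable have one candidate each, and these two candidates form a coalition party. Finally, shift all voters by $1/4$, which makes all preferences strict.

**Correctness.** A guard scores six, unless another nominee takes the two voters at distance about $40$ from it. In that case it scores four, and we call it *spoiled*. Party $Y$ scores five, and every remaining party scores at most four. Thus the coalition loses exactly if all guards are spoiled.

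A slate is an assignment of the outer variables, in which the nominated literals are true. The guard of a clause is spoiled exactly if one of the clause's occurrences is nominated in its segment.

In a variable segment, the left guard is spoiled exactly if the candidate at $10$ or at $50$ is nominated. The right guard is spoiled exactly if the candidate at $90$ or at $50$ is nominated. So both are spoiled if and only if those occurrences of the variable that are nominated in clause segments all have the same sign.

Consequently, the opposition can spoil all guards if and only if the slate extends to a satisfying assignment. ∎

### A.2 The Proof of Theorem 7

Fix an integer $h\geq2$, and let $\Gamma$ be a graph with $\nu$ vertices and maximum degree four. We express 3-colourability of $\Gamma$ by $O(h^2)$ tests on $O(h^2)$ variables, each with $2^{O(\nu/h^2)}$ values.

**The Network.** The *nodes* are the pairs $(i,j)\in[h]^2$, and nodes with the same first coordinate form a *row*. We *link* any two nodes in the same row, and we link $(i,j)$ with $(j,i)$ for $i\neq j$.

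Number the nodes $1,\dots,h^2$ row by row, and regard a link between nodes $s<t$ as the closed interval $[s,t]$. Any point lies in at most $\binom h2$ intervals of row links and at most $\binom h2$ other intervals. A greedy left-to-right colouring therefore partitions the links into $h^2$ classes, each consisting of pairwise disjoint intervals.

**Routing the Graph.** Let $\mu=\lceil\nu/h^2\rceil$. Give each vertex of $\Gamma$ a *home* node, with at most $\mu$ vertices per node. An edge *touches* the rows of the homes of its endpoints, so at most $4h\mu$ edges touch any row.

Greedily label the edges with numbers from $[8h\mu]$ so that edges touching a common row have different labels. Let $\gamma\in[h]$ be the label of an edge modulo $h$. For each row and each value of $\gamma$, at most $8\mu$ edges touch that row and have that value.

Route an edge whose endpoints have homes $(i,j)$ and $(i',j')$ along
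$$(i,j),\ (i,\gamma),\ (\gamma,i),\ (\gamma,i'),\ (i',\gamma),\ (i',j').$$
Successive nodes are equal or linked. A given node is first or last on at most $4\mu$ routes. It is second or fifth on at most $8\mu$ routes, and third or fourth on at most $8\mu$ routes.

The *bag* of a node consists of the endpoints of all edges routed through it, so it has at most $40\mu$ vertices. Let $D_t$ number the proper 3-colourings of the subgraph induced by the bag of node $t$. If some $D_t$ is empty, then $\Gamma$ is not 3-colourable and we stop. Put $\Delta=3^{40\mu}$.

For each link $e=\{s,t\}$, number the colourings of the vertices common to both bags by integers in $\{0,\dots,\Delta-1\}$. Restriction to these vertices then gives maps $\pi_{e,s}$ on $D_s$ and $\pi_{e,t}$ on $D_t$.

Both endpoints of every edge of $\Gamma$ lie in a common bag. The nodes whose bags contain a given vertex are connected, since all routes of its edges visit its home. Hence $\Gamma$ is 3-colourable if and only if there are $y_t\in D_t$ with
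$$\pi_{e,s}(y_s)=\pi_{e,t}(y_t)\quad\text{for every link } e=\{s,t\}.\tag{7}$$

**The Tests.** For $t=1,\dots,h^2$ in turn, create three variables: $y_t\in D_t$, a copy $y'_t\in D_t$, and a variable with a single value. The *first demand* of $t$ is the one between $y_t$ and $y'_t$. Its *second demand* is the one between $y'_t$ and the third variable. In each test, unspecified functions and constants $\alpha$ are zero, and unspecified demands are switched off.

Two tests force $y'_t=y_t$ for all $t$.

1. Let $f$ and $g$ be the identity for both $y_t$ and $y'_t$, and give the first demand $\beta=0$. All offers are zero and this demand is $y'_t-y_t$. The test says that $y'_t\leq y_t$ for all $t$.

2. For $y_t$, let $f$ be the identity and $\alpha=t\Delta$. For $y'_t$, let $f$ and $g$ be the identity. Give the second demand $\beta=t\Delta$, so that it equals $t\Delta-y'_t$. The largest offer up to this point is $t\Delta-y_t$. The test says that $y_t\leq y'_t$ for all $t$.

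The copies allow us to use functions that are not monotone. Put $\Lambda=2(h^2+1)\Delta$, and let $\varphi_t,\psi_t\colon D_t\to\{0,\dots,\Lambda/2\}$ be arbitrary. Define a test by
$$f(y)=\Lambda y,\quad g(y)=\Lambda y+\varphi_t(y)\qquad\text{for } y_t,$$
$$f(y)=g(y)=\Lambda y+\varphi_t(y)+\psi_t(y)\qquad\text{for } y'_t,$$
with $\beta=0$ for each first demand. All these functions are nondecreasing. The offer of $y_t$ is $\varphi_t(y_t)$, and the other offers are zero. When $y'_t=y_t$, the first demand is $\psi_t(y_t)$. So, given the first two tests, this test says
$$\psi_t(y_t)\leq\max_{s\leq t}\varphi_s(y_s)\quad\text{for all } t.\tag{8}$$

Now take one class of links. For each link $e=\{s,t\}$ in it, with $s<t$, put
$$\varphi_s=s\Delta+\pi_{e,s},\qquad\psi_t=s\Delta+\pi_{e,t}.$$
Let all other functions $\varphi$ and $\psi$ be zero. The intervals in the class are disjoint, so this is well defined, and the maximum in (8) at $t$ is $\varphi_s(y_s)$. The test therefore says that $\pi_{e,t}(y_t)\leq\pi_{e,s}(y_s)$ for all links in the class.

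A second test, with $\Delta-1-\pi$ in place of $\pi$, gives the reverse inequalities. Altogether, $2h^2+2$ tests on $3h^2$ variables express (7).

**Running Time.** Lemma 6 gives a contiguous Euclidean election with $k=6h^2+3$ and $\sigma=2h^2+3$ whose coalition is powerful if and only if $\Gamma$ is 3-colourable. For fixed $h$, all numbers in the tests are $O(\Delta^2)$, so $N=O(3^{80\nu/h^2})$.

Let $\delta$ be the constant from Section 2.3, and choose $\rho>0$ with $3^{560\rho}\leq2^{\delta}$. Given $\tau$, take the largest $h$ with $6h^2+3\leq\tau$. For sufficiently large $\tau$ we have $h^2\geq\tau/7$ and $\rho\tau\geq3$. Constructing the election and running an $O(N^{\rho\tau})$-time algorithm would then decide 3-colourability in $3^{560\rho\nu}\,\mathrm{poly}(\nu)$ time. This contradicts ETH. ∎
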